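# Short Proofs for the Exact Learning of Lightweight Description Logic Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konev, Lutz, Ozaki and Wolter proved three main results on learning description logic ontologies with membership and equivalence queries: (1) two dialects of DL-Lite are polynomial query learnable; (2) $\mathcal{EL}$ is not, even for acyclic targets; and (3) the fragment $\mathcal{EL}_{\sf lhs}$ is polynomial time learnable. We give short, self-contained proofs of all three. For (1), a single comparison lemma bounds both the size of the hypothesis and the number of its updates. The resulting algorithm runs in polynomial time even with inverse roles, a case that those authors left open.

## 1. Introduction

An ontology is usually written by an engineer who has to obtain the relevant facts from a domain expert. Konev et al. (2018) model this dialogue in the exact learning framework of Angluin (1988). The engineer may ask whether an inclusion follows from the target ontology. The engineer may also submit a hypothesis, which is either accepted or refuted by a counterexample. Four logics are considered:

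- **(a)** DL-Lite$^\exists_{\mathcal R}$, which has inverse roles, role inclusions and arbitrary concept expressions on right-hand sides;
- **(b)** DL-Lite$^\exists_{\mathcal R,\sf horn}$, which also has conjunctions on left-hand sides;
- **(c)** $\mathcal{EL}$;
- **(d)** $\mathcal{EL}_{\sf lhs}$, in which every right-hand side is a concept name.

Konev et al. show that (a) and (b) are polynomial query learnable, and polynomial time learnable in the absence of inverse roles. They also show that (d) is polynomial time learnable and that (c) is not polynomial query learnable. We reprove this classification and strengthen it to polynomial time for all of (a) and (b). Their supplementary results on learners with only one kind of query are not treated here.

After the preliminaries in Section 2, we begin with $\mathcal{EL}_{\sf lhs}$ in Section 3, since its learner is reused later. The algorithm is close to the known one. A simpler update test lets us bound the length of its list directly, without an inductive invariant.

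The largest simplification is in Section 4, which covers both DL-Lite dialects at once. The original Horn algorithm keeps propositional and existential information in one ordered list, with two refinement procedures and an invariant linking list positions to target axioms. We separate the two kinds of information. The propositional part is an instance of Section 3. For the existential part, we add each counterexample to an unordered set and simplify that set. One lemma shows that a simplified set embeds into any set that entails it. Applied to the target, this bounds the hypothesis. Applied to the next hypothesis, it proves progress.

In Section 5 we prove the lower bound for $\mathcal{EL}$. Each target hides a single word, and it is indistinguishable from one fixed, exponentially large TBox until that word is written down. The oracle can therefore answer as if that TBox were the target.

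No learnability theorem is used as a black box. Section 6 says which ideas come from earlier work.

## 2. Preliminaries

### 2.1 Description Logics

We use standard syntax and semantics (Baader et al., 2017). A *role* is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. *Concept expressions* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, where $r$ is a role. A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$. The size $|\cdot|$ of a syntactic object is its length as a string. A set of concept names also stands for its conjunction. A CI is *propositional* if it has the form $L\sqsubseteq A$, with $L$ a set of concept names and $A$ a concept name.

The *basic concepts* are the concept names and the expressions $\exists r.\top$. DL-Lite$^\exists_{\mathcal R,\sf horn}$ admits all RIs, and all CIs whose left-hand side is a conjunction of basic concepts. In DL-Lite$^\exists_{\mathcal R}$, the left-hand side must be a single basic concept. $\mathcal{EL}$ admits all CIs without inverse roles, and no RIs. $\mathcal{EL}_{\sf lhs}$ admits the $\mathcal{EL}$ CIs whose right-hand side is a concept name.

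An $\mathcal{EL}$ TBox is *acyclic* if it consists of definitions $A\sqsubseteq C$ and $A\equiv C$, at most one for each concept name $A$, and no name depends on itself directly or indirectly.

### 2.2 Tree Representation of Concept Expressions

We identify a concept expression $C$ with a finite rooted tree. Each node $d$ carries a set $l(d)$ of concept names, and the edge from $d$ to a child $e$ carries a role $l(d,e)$. We put $l(e,d)=l(d,e)^-$ and write $l(C)$ for the label of the root. The *neighbours* of a node are its parent and its children.

Unfolding the semantics shows that $C$ holds at an element $x$ of an interpretation exactly when some homomorphism from $C$ to the interpretation sends the root to $x$.

A tree can itself be read as an interpretation. For $\mathcal{EL}$ trees, $C\to D$ means that there is a root-preserving homomorphism from $C$ to $D$. Equivalently, $C$ holds at the root of $D$. In this case $\emptyset\models D\sqsubseteq C$.

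### 2.3 Exact Learning

Fix a logic and a target TBox $\mathcal T$ over a finite signature $\Sigma$ known to the learner. All queries and counterexamples are formulated in this logic and over $\Sigma$. A *membership query* asks whether $\mathcal T\models\alpha$ for an inclusion $\alpha$. An *equivalence query* submits a TBox $\mathcal H$. The answer is 'yes' if $\mathcal H\equiv\mathcal T$. Otherwise it is a *counterexample*: an inclusion entailed by exactly one of the two.

The logic is *polynomial query learnable* if some deterministic learner always halts with a TBox equivalent to $\mathcal T$ and, at every stage, the total size of its queries is polynomial in $|\mathcal T|+|\Sigma|$ and the size of the largest counterexample so far. It is *polynomial time learnable* if the running time obeys such a bound. We count the empty hypothesis as having size one.

Our learners maintain $\mathcal T\models\mathcal H$, so every counterexample they receive is entailed by $\mathcal T$.

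## 3. Learning $\mathcal{EL}_{\sf lhs}$ TBoxes

Let $\mathcal T$ be an $\mathcal{EL}_{\sf lhs}$ TBox. All trees in this section are $\mathcal{EL}$ trees.

The *product* $C\times D$ is the following tree. Its root is the pair of the two roots. The $r$-children of $(c,d)$ are the pairs of an $r$-child of $c$ and an $r$-child of $d$, and the label of $(c,d)$ is $l(c)\cap l(d)$. An $\mathcal{EL}$ concept expression holds at $(c,d)$ exactly when it holds at both $c$ and $d$.

Call a tree *tame* if every CI of $\mathcal T$ holds at each of its non-root nodes. Because right-hand sides are concept names, tameness is preserved by products and by deleting leaves. A tame tree is *critical* if it violates a CI of $\mathcal T$ at its root. A tame tree that is not critical is a model of $\mathcal T$. Hence
$$\text{a tame } C \text{ is critical}\iff \mathcal T\models C\sqsubseteq A\text{ for some } A\notin l(C),\tag{1}$$
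and this can be tested by membership queries. For critical $C$, we obtain $\mathsf{prune}(C)$ by deleting non-root leaves for as long as some deletion keeps the tree critical. Such a tree is called *pruned*.

**Lemma 1.** *Let $D$ be pruned, and let $\mathcal T\models C\sqsubseteq A$ with $A\notin l(D)$. Then every homomorphism $C\to D$ is surjective. In particular, $D$ has at most $|\mathcal T|$ nodes.*

*Proof.* The image is closed under parents, so a homomorphism that is not surjective misses a leaf. Deleting that leaf gives a tame $D'$ with $C\to D'$. By (1), $D'$ is critical, a contradiction. For the last claim, let $C\sqsubseteq A$ be a CI of $\mathcal T$ violated by $D$. ∎

The learner keeps a list $D_1,\dots,D_k$ of pruned trees, initially empty. Its hypothesis is
$$\mathcal H=\{D_i\sqsubseteq A\mid i\le k,\ A\in\Sigma,\ \mathcal T\models D_i\sqsubseteq A\}.$$

> **Algorithm 1.** While the equivalence query $\mathcal H$ returns a counterexample:
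>
> 1. Compute a critical tree $E$ that is a model of $\mathcal H$.
> 2. Find the least $i$ such that $\mathcal T\models D_i\times E\sqsubseteq A$ for some $A\notin l(E)$, and replace $D_i$ by $\mathsf{prune}(D_i\times E)$.
> 3. If there is no such $i$, append $\mathsf{prune}(E)$ to the list.
>
> Return $\mathcal H$.

The product in Line 2 is critical by (1). We say that $E$ is *assigned* to the position changed in Line 2 or created in Line 3.

To implement Line 1, let $C\sqsubseteq A$ be the counterexample. Apply the CIs of $\mathcal H$ to $C$, adding names to labels, until a model $C'$ of $\mathcal H$ results. Then $\mathcal H\models C\sqsubseteq C'$, so $A\notin l(C')$, whereas $\mathcal T\models C'\sqsubseteq A$. Choose a lowest node of $C'$ whose subtree $E$ satisfies $\mathcal T\models E\sqsubseteq B$ for some $B\notin l(E)$. A violation of $\mathcal T$ further down would contradict this choice. So $E$ is tame, hence critical, and it is still a model of $\mathcal H$.

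### Polynomial Bound on the Algorithm

**Lemma 2.** *No CI of $\mathcal T$ is violated by two entries of the list. Hence $k\le|\mathcal T|$.*

*Proof.* Suppose that $D_i$ and $D_j$, with $i<j$, both violate $C\sqsubseteq A\in\mathcal T$. The label $l(D_j)$ is the intersection of the root labels of all trees assigned to position $j$. So one of these trees, $E$, has $A\notin l(E)$.

Let $D_i'$ be the entry at position $i$ when $E$ was processed. An entry maps homomorphically to all earlier entries at its position and to all trees assigned to that position. Thus $C\to D_j\to E$ and $C\to D_i\to D_i'$. It follows that $\mathcal T\models D_i'\times E\sqsubseteq A$, so $E$ would have been assigned to a position at most $i$. ∎

**Lemma 3.** *The entry at each position is replaced $O(N^4)$ times, where $N=|\mathcal T|+|\Sigma|$.*

*Proof.* Let $D'=\mathsf{prune}(D\times E)$ replace $D$, and let $A$ be as in Line 2. Then $D\sqsubseteq A\in\mathcal H$. Since $E$ is a model of $\mathcal H$ and $A\notin l(E)$, we have $D\not\to E$. But $D'\to E$, so the projection $D'\to D$ is not an isomorphism.

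We have $l(D')\subseteq l(D)$. If these labels are equal, the projection is surjective by (1) and Lemma 1. In that case either $D'$ has more nodes than $D$, or the projection is bijective and some label has shrunk. Therefore the triple
$$\Big(|l(D)|,\ -(\text{number of nodes of }D),\ \sum_d|l(d)|\Big)$$
decreases lexicographically. By Lemma 1 it has $O(N^4)$ possible values. ∎

So there are polynomially many iterations, and each takes time polynomial in $N$ and the size of the counterexample. This proves the following.

**Theorem 4.** *$\mathcal{EL}_{\sf lhs}$ is polynomial time learnable.*

## 4. Learning DL-Lite$^\exists_{\mathcal R}$ and DL-Lite$^\exists_{\mathcal R,\sf horn}$ TBoxes

We refer to the two dialects as the *core case* and the *Horn case*. The learner first uses membership queries to find the set $\mathcal R$ of all RIs over $\Sigma$ entailed by $\mathcal T$. We write $r\preceq s$ for $r\sqsubseteq s\in\mathcal R$. This is a preorder, and $r\preceq s$ implies $r^-\preceq s^-$.

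For each role $r$ over $\Sigma$, take a fresh concept name $A_r$. Add the set $\mathcal D$ of definitions $A_r\equiv\exists r.\top$ to the target and to every hypothesis. Replace $\exists r.\top$ by $A_r$ on the left-hand sides of the original CIs and of all counterexamples. The new names are only abbreviations, and they are expanded before a query is sent. Let $\mathcal N$ be the set of all concept names now in use. Then $\mathcal T$ consists of RIs, the CIs $\exists r.\top\sqsubseteq A_r$, and CIs $L\sqsubseteq C$ with $L\subseteq\mathcal N$.

A *type* is a set
$$\mathsf{cl}(L)=\{A\in\mathcal N\mid\mathcal T\models L\sqsubseteq A\},$$
where $L\subseteq\mathcal N$ is a singleton in the core case and arbitrary in the Horn case. It can be computed from $L$ by membership queries. In the core case the type $\mathsf{cl}(\{A\})$ is written as $A$ on the left-hand sides of queries and hypotheses, which keeps them within the dialect. (If the empty conjunction is not admitted in the Horn case, require $L\neq\emptyset$ and answer any query $\top\sqsubseteq A$ with 'no' without consulting the oracle.)

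A *branch* is a concept expression of the form $\exists r.D$. A *rule* is a CI $S\sqsubseteq E$ **that is entailed by $\mathcal T$**, where $S$ is a type and $E$ a branch. If $S$ is a type and $\mathcal T\models S\sqsubseteq C$, then $l(C)\subseteq S$. So $S\sqsubseteq C$ is equivalent to a set of rules, one for each existential conjunct of $C$, and we identify it with that set.

A finite set of rules is simplified by the following steps. A step is *applicable* only if $\mathcal T$ entails the CIs it produces.

1. **Saturation.** Add a missing concept name to a non-root node of a rule.
2. **Folding.** In a rule, choose distinct neighbours $e,e'$ of a node $d$ and a role $r$ with $r\preceq l(d,e)$ and $r\preceq l(d,e')$. Identify $e$ and $e'$, uniting their labels, and set $l(d,e)=r$.
3. **Cutting.** In a rule, choose a non-root node $d$, a child $e$ of $d$, and a type $S\subseteq l(d)$. Let $F$ be the branch formed by the edge $(d,e)$ and the subtree at $e$. Remove $F$ from the rule and add $S\sqsubseteq F$.
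4. **Merging.** Replace two distinct rules $S_1\sqsubseteq\exists r_1.D_1$ and $S_2\sqsubseteq\exists r_2.D_2$ by $S\sqsubseteq\exists r.(D_1\sqcap D_2)$, where $S\subseteq S_1\cap S_2$ is a type, $r\preceq r_1$ and $r\preceq r_2$.

A set of rules is *reduced* if no step is applicable.

**Lemma 5.** *Given a finite set $\mathcal G$ of rules, one can compute in polynomial time, using membership queries, a reduced set $\mathsf{red}(\mathcal G)$ with $\mathcal R\cup\mathsf{red}(\mathcal G)\models\mathcal G$.*

*Proof.* Apply the steps exhaustively, giving priority to saturation. In each step the old rules follow from the new ones and $\mathcal R$.

No step increases the total number $m$ of edges, and folding and merging decrease it. While $m$ is constant, cutting increases the number of rules, which is at most $m$. At most $m|\mathcal N|$ saturation steps occur in succession. So there are polynomially many steps.

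To find an applicable step we try all candidates. Only the choice of $S$ needs comment. In the core case there are at most $|\mathcal N|$ types. In the Horn case it suffices to try the largest candidate, $l(d)$ or $S_1\cap S_2$. Both are closed under $\mathsf{cl}$, the former because saturation is not applicable. ∎

**Example 6.** Consider the target $\{A\sqsubseteq B,\ B\sqsubseteq\exists r.B\}$ in the Horn case, and put $K=\{B,A_r,A_{r^-}\}$. Saturation turns the rule $\{A,B,A_r\}\sqsubseteq\exists r.\exists r.\top$ into $\{A,B,A_r\}\sqsubseteq\exists r.(K\sqcap\exists r.K)$. Cutting gives $\{A,B,A_r\}\sqsubseteq\exists r.K$ and $K\sqsubseteq\exists r.K$. Merging then leaves $\{B,A_r\}\sqsubseteq\exists r.K$.

The learner keeps a reduced set $\mathcal H$ of rules, initially empty, and a set $\mathcal P$ of propositional CIs. In the core case, $\mathcal P$ is the set of all CIs $A\sqsubseteq B$ between names in $\mathcal N$ that $\mathcal T$ entails, and it is computed at the start. In the Horn case, $\mathcal P$ is the current hypothesis of a copy of Algorithm 1 running over the signature $\mathcal N$. The membership queries of that copy are forwarded to the oracle.

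> **Algorithm 2.** While the equivalence query $\mathcal R\cup\mathcal D\cup\mathcal P\cup\mathcal H$ returns a counterexample $L\sqsubseteq C$:
>
> 1. If $\mathcal P\not\models L\sqsubseteq A$ for some $A\in\mathsf{cl}(L)$, give $L\sqsubseteq A$ to Algorithm 1 as a counterexample, and let $\mathcal P$ be its next hypothesis.
> 2. Otherwise, replace $\mathcal H$ by $\mathsf{red}(\mathcal H\cup\{\mathsf{cl}(L)\sqsubseteq C\})$.
>
> Return $\mathcal R\cup\mathcal D\cup\mathcal P\cup\mathcal H$.

No RI can be a counterexample, and in the core case Line 1 never applies. The only entailments that the learner decides by itself are propositional Horn entailments.

### Polynomial Bound on the Algorithm

For a finite set $\mathcal G$ of rules and $S\subseteq\mathcal N$, define a possibly infinite tree $U_{\mathcal G}(S)$ as follows. Start from a root labelled $S$. At every node $u$, including newly created ones, attach one fresh copy of $E$ for each $S'\sqsubseteq E\in\mathcal G$ with $S'\subseteq l(u)$. The root of a branch has an empty label, so labels never change. The first edge of each copy is called an *entry edge*.

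We interpret a role $r$ in this tree as the set of pairs $(u,v)$ of neighbours with $l(u,v)\preceq r$. The result is a model of $\mathcal R\cup\mathcal G$. It maps, copy by copy, into any model of $\mathcal R\cup\mathcal G$, with the root going to any given element that satisfies $S$. Therefore
$$\mathcal R\cup\mathcal G\models S\sqsubseteq C\iff C\text{ holds at the root of }U_{\mathcal G}(S).\tag{2}$$
Since $\mathcal T\models\mathcal R\cup\mathcal G$, either condition implies $\mathcal T\models S\sqsubseteq C$.

The *weight* of a rule is
$$\|S\sqsubseteq E\|=|\mathcal N\setminus S|+\sum_{(d,e)}\Big(|l(e)|+\big|\{r\mid l(d,e)\preceq r\}\big|\Big),$$
where $(d,e)$ ranges over the parent–child pairs of $E$. Every edge contributes at least one. The weight of a set of rules is the sum of the weights of its members.

**Lemma 7 (Comparison).** *Let $\mathcal H$ and $\mathcal G$ be finite sets of rules such that $\mathcal H$ is reduced and $\mathcal R\cup\mathcal G\models\mathcal H$. Then $\|\mathcal H\|\le\|\mathcal G\|$, and equality implies $\mathcal R\cup\mathcal H\models\mathcal G$.*

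*Proof.* Let $\alpha=(S\sqsubseteq E)\in\mathcal H$. By (2), there is a root-preserving homomorphism $h$ from $E$ to the interpretation $U_{\mathcal G}(S)$. We use each of the four steps in turn.

*Saturation.* For every non-root node $d$ we have $l(d)=l(h(d))$. Otherwise a name could be added to $l(d)$ with $h$ remaining a homomorphism, and saturation would be applicable by (2).

*Folding.* The map $h$ is injective. Otherwise the path between two nodes with the same image is mapped to a closed walk in a tree, and such a walk backtracks somewhere. So two distinct neighbours $e,e'$ of some node $d$ have the same image. Folding them with $r=l(h(d),h(e))$ gives a tree that still maps to $U_{\mathcal G}(S)$, so folding would be applicable. Being injective and root-preserving, $h$ maps children to children.

*Cutting.* No edge from a non-root node $d$ to a child $e$ is mapped to an entry edge. Suppose that it is, and let $S'\sqsubseteq E'\in\mathcal G$ be the rule that created the entry edge. Then $S'\subseteq l(h(d))=l(d)$. The entry edge and the tree below it depend only on that rule, so they also occur at the root of $U_{\mathcal G}(S')$. By (2), the branch $F$ of $E$ that starts with $(d,e)$ satisfies $\mathcal T\models S'\sqsubseteq F$. So cutting would be applicable.

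It follows that $h$ embeds $E$ into a single copy attached at the root. Let $g(\alpha)=(S'\sqsubseteq E')\in\mathcal G$ be the rule of that copy. We have $S'\subseteq S$, and $h$ preserves non-root labels and satisfies $l(h(d),h(e))\preceq l(d,e)$ on edges. Hence $\|\alpha\|\le\|g(\alpha)\|$. If equality holds, then $S'=S$, the embedding is onto $E'$, and corresponding roles are equivalent under $\mathcal R$. In that case $\mathcal R\cup\{\alpha\}\models g(\alpha)$.

*Merging.* The map $g$ is injective. Suppose that it sends distinct rules $S_i\sqsubseteq\exists r_i.D_i$, $i=1,2$, to the same rule $S'\sqsubseteq\exists r.D$. Then $S'\subseteq S_1\cap S_2$, and $r\preceq r_i$ and $\mathcal R\models D\sqsubseteq D_i$ for both $i$. So $\mathcal T\models S'\sqsubseteq\exists r.(D_1\sqcap D_2)$, and merging would be applicable.

Summing over $\alpha$ gives $\|\mathcal H\|\le\|\mathcal G\|$. Weights are positive, so equality forces $g$ to be onto and $\|\alpha\|=\|g(\alpha)\|$ for all $\alpha$. Then $\mathcal R\cup\mathcal H\models\mathcal G$. ∎

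To apply Lemma 7 to the target, we split the target in the same way as the hypothesis. This is needed only for the analysis.

**Lemma 8.** *There are a set $\mathcal P_{\mathcal T}$ of propositional CIs and a set $\mathcal G_{\mathcal T}$ of rules, both of size polynomial in $|\mathcal T|$, such that*

1. *$\mathcal P_{\mathcal T}$ and $\mathcal T$ entail the same propositional CIs over $\mathcal N$;*
2. *$\mathcal R\cup\mathcal G_{\mathcal T}$ entails every rule.*

*Proof.* For each $L\sqsubseteq C\in\mathcal T$ with $L\subseteq\mathcal N$, put the CIs $L\sqsubseteq A$ with $A\in\mathsf{cl}(L)$ into $\mathcal P_{\mathcal T}$. Put the rules that make up $\mathsf{cl}(L)\sqsubseteq C$ into $\mathcal G_{\mathcal T}$, after saturating them exhaustively. We claim that $U=U_{\mathcal G_{\mathcal T}}(S)$ is a model of $\mathcal T$ whenever $S$ is closed under $\mathcal P_{\mathcal T}$.

The RIs hold by construction. All labels of $U$ are closed under $\mathcal P_{\mathcal T}$: the root label by assumption and the others by saturation. So if $L\sqsubseteq C\in\mathcal T$ and $L\subseteq l(u)$, then $\mathsf{cl}(L)\subseteq l(u)$, and $C$ holds at $u$.

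It remains to check the CIs $\exists r.\top\sqsubseteq A_r$. Let $l(u,v)\preceq r$, and let $S'\sqsubseteq E$ be the rule whose copy contains the edge between $u$ and $v$. If $u$ is a non-root node of this copy, then $A_r\in l(u)$ by saturation. Otherwise $\mathcal T\models S'\sqsubseteq\exists r.\top$, so $A_r\in S'\subseteq l(u)$. This proves the claim.

For Point 1, clearly $\mathcal T\models\mathcal P_{\mathcal T}$. Conversely, if $\mathcal T\models L\sqsubseteq A$, apply the claim to the closure $S$ of $L$ under $\mathcal P_{\mathcal T}$ to get $A\in S$. For Point 2, let $S\sqsubseteq E$ be a rule. By the claim, $E$ holds at the root of $U_{\mathcal G_{\mathcal T}}(S)$, and (2) applies. ∎

**Theorem 9.** *DL-Lite$^\exists_{\mathcal R}$ and DL-Lite$^\exists_{\mathcal R,\sf horn}$ are polynomial time learnable, and hence polynomial query learnable.*

*Proof.* By Point 1 of Lemma 8, all answers given to Algorithm 1 are correct for the target $\mathcal P_{\mathcal T}$. By Lemmas 2 and 3, Line 1 of Algorithm 2 therefore applies only polynomially often.

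Suppose that Line 2 replaces $\mathcal H$ by $\mathcal H'$. By Lemma 5, $\mathcal R\cup\mathcal H'$ entails both $\mathcal H$ and $\mathsf{cl}(L)\sqsubseteq C$. But $\mathcal R\cup\mathcal H$ does not entail the latter CI, because $\mathcal P\models L\sqsubseteq\mathsf{cl}(L)$ and $L\sqsubseteq C$ was a counterexample. Two applications of Lemma 7, the second using Point 2 of Lemma 8, give
$$\|\mathcal H\|<\|\mathcal H'\|\le\|\mathcal G_{\mathcal T}\|.$$
So Line 2 applies at most $\|\mathcal G_{\mathcal T}\|$ times, and $\mathcal H$ never has more than $\|\mathcal G_{\mathcal T}\|$ edges. This weight is polynomial in $|\mathcal T|$. Each iteration takes polynomial time by Theorem 4 and Lemma 5. ∎

## 5. Limits of Polynomial Learnability

All concept expressions in this section are in $\mathcal{EL}$. Fix $n\ge2$ and role names $r,s$. For a word $u=t_1\cdots t_k$ over $\{r,s\}$, write $\exists u.C$ for $\exists t_1.\cdots\exists t_k.C$. For each $w\in\{r,s\}^n$, let $\mathcal T_w$ be the acyclic TBox
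$$\begin{aligned}
X_j&\sqsubseteq\exists r.X_{j+1}\sqcap\exists s.X_{j+1}&&(0\le j<n),\\
A_i&\sqsubseteq X_0\sqcap\exists w.M_i,\qquad B_i\sqsubseteq X_0\sqcap\exists w.M_i&&(1\le i\le n),\\
A&\equiv X_0\sqcap\exists w.M_1\sqcap\dots\sqcap\exists w.M_n.
\end{aligned}$$
These TBoxes have the same signature and the same size, which is $O(n^2)$.

A *transversal* is a set consisting of exactly one of $A_i,B_i$ for each $i$. Let $\mathcal T_*$ consist of

- $X_j\sqsubseteq\exists t.X_{j+1}$ for $j<n$ and $t\in\{r,s\}$;
- $A\sqsubseteq X_0$, $A_i\sqsubseteq X_0$ and $B_i\sqsubseteq X_0$ for all $i$;
- $S\sqsubseteq A$ for each of the $2^n$ transversals $S$.

Every $\mathcal T_w$ entails $\mathcal T_*$. We say that $w$ *occurs* in $C\sqsubseteq D$ if it labels a downward path, starting at any node, in $C$ or in $D$.

**Lemma 10.** *If $w$ does not occur in $C\sqsubseteq D$, then $\mathcal T_w\models C\sqsubseteq D$ if and only if $\mathcal T_*\models C\sqsubseteq D$.*

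*Proof.* Only the forward direction needs proof. Extend $C$ to a tree $C^*$ in three stages:

1. add $A$ to every label that contains a transversal;
2. add $X_0$ to every label that contains $A$, some $A_i$ or some $B_i$;
3. for every node $d$ of $C$ and every $X_j\in l(d)$, attach at $d$ a fresh full binary $\{r,s\}$-tree of depth $n-j$, whose levels below $d$ are labelled $X_{j+1},\dots,X_n$.

Then $\mathcal T_*\models C\sqsubseteq C^*$. Obtain $\mathcal J$ from $C^*$ as follows: whenever $l(d)$ contains $A$, $A_i$ or $B_i$, add $M_i$ to the leaf reached by $w$ in the tree of depth $n$ attached at $d$. Call these leaves *marked*.

By construction, $\mathcal J$ satisfies all of $\mathcal T_w$ except possibly the right-to-left half of the definition of $A$. To check that half, suppose that $\exists w.M_i$ holds at a node $d$. The witnessing path cannot end in $C$, since it would then lie entirely in $C$. So it ends in a marked leaf. As the path has length $n$, the tree containing that leaf is attached at $d$, and so $l(d)$ contains $A$, $A_i$ or $B_i$. If this holds for all $i$, then $A\in l(d)$ by the first stage. Thus $\mathcal J$ is a model of $\mathcal T_w$.

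If $\mathcal T_w\models C\sqsubseteq D$, we therefore have $D\to\mathcal J$. The image contains no marked leaf, since the path from the root to such a leaf ends in $w$, which does not occur in $D$. Hence $D\to C^*$, and $\mathcal T_*\models C\sqsubseteq D$. ∎

Large counterexamples would raise the learner's budget, so the oracle needs small ones. Call a CI *short* if it has the form $L\sqsubseteq\exists u.Y$, where $L$ is a set of at most $n+1$ concept names, $0\le|u|\le n+1$, and $Y$ is a concept name or $\top$. Short CIs have size $O(n)$, and all CIs of $\mathcal T_*$ are short.

**Lemma 11.** *An $\mathcal{EL}$ TBox $\mathcal H$ that entails the same short CIs as $\mathcal T_*$ contains at least $2^n$ CIs.*

*Proof.* Note that $\mathcal H\models\mathcal T_*$. Let $\mathcal I_S$ be the full binary $\{r,s\}$-tree of depth $n$ whose level $j$ is labelled $X_j$, with the set $S$ added to the root label. If $S$ is a proper subset of a transversal, then $\mathcal I_S$ is a model of $\mathcal T_*$.

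We claim that it is then also a model of $\mathcal H$. Suppose that $C\sqsubseteq D\in\mathcal H$ fails at a node $d$. Under $\mathcal T_*$, the label $l(d)$ implies the whole subtree at $d$, and hence $C$. So $\mathcal H\models l(d)\sqsubseteq D$. Every node of $\mathcal I_S$ has at most one child for each role, so there is at most one way to map $D$ into the subtree at $d$. This attempt fails, either because a path of $D$ has length $n+1$ or less and cannot be followed, or because a name is missing at the end of a path of length at most $n$. In both cases $D$ implies some $\exists u.Y$ with $|u|\le n+1$ that is false at $d$. The short CI $l(d)\sqsubseteq\exists u.Y$ is then entailed by $\mathcal H$ but not by $\mathcal T_*$. This proves the claim.

For a transversal $S$, the tree $\mathcal I_S$ violates $S\sqsubseteq A$, so it violates some CI of $\mathcal H$. It does so at the root, because below the root it agrees with the model $\mathcal I_\emptyset$.

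Suppose that distinct transversals $S,S'$ yield the same violated CI $C\sqsubseteq D$. Whether an existential restriction holds at the root does not depend on the root label. So at the root of $\mathcal I_{S\cap S'}$, the concept $C$ is true and $D$ is false, contrary to the claim. The $2^n$ transversals therefore yield $2^n$ different CIs. ∎

**Theorem 12.** *$\mathcal{EL}$ is not polynomial query learnable, even if the target is acyclic and hypotheses may be arbitrary $\mathcal{EL}$ TBoxes.*

*Proof.* Suppose that there is a polynomial query learner. If the target is some $\mathcal T_w$ and all counterexamples are short, the total size of its queries is at most $q$, where $q$ is polynomial in $n$. Choose $n$ with $2^n\ge2q+2$.

Run the learner until it halts or poses a query that takes the total size above $q$. Answer all earlier queries as if the target were $\mathcal T_*$. Every hypothesis among them has fewer than $2^n$ CIs, so by Lemma 11 it can be rejected with a short counterexample.

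A downward path of length $n$ is determined by its last node. So at most $k$ words of length $n$ occur in a membership query of size $k$, and at most two occur in a short counterexample. In total, at most $2q$ words occur in the answered membership queries and the counterexamples. Choose two other words $w\ne w'$ of length $n$.

By Lemma 10, all answers are correct for both $\mathcal T_w$ and $\mathcal T_{w'}$. Hence the learner cannot have exceeded $q$, and it halts with the same output for both targets. However, $\mathcal T_w$ entails $A_1\sqsubseteq\exists w.M_1$. The TBox $\mathcal T_*$ does not, and by Lemma 10 neither does $\mathcal T_{w'}$. So the two targets are not equivalent, a contradiction. ∎

## 6. Related Work

**Exact learning of TBoxes.** The closest work is Konev et al. (2018), whose results are surveyed by Ozaki (2021). Theorems 4 and 12 are theirs, as is Theorem 9 for query complexity and, without inverse roles, for time complexity. Their conference paper (Konev et al., 2014) states polynomial time for DL-Lite$^\exists_{\mathcal R}$. The journal version separates time from query complexity and leaves polynomial time with inverse roles open, because its algorithms decide subsumption relative to the hypothesis, which is NP-hard (Kikot et al., 2011). We know of no later solution.

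Many of our ingredients come from the journal version.

- In Section 3, the use of products is theirs, pruned trees are their essential countermodels, and Lemmas 1 and 3 follow their surjectivity arguments. We change the update test and the proof of the length bound.
- In Section 4, the names $A_r$, saturation, and the injectivity argument are theirs. Folding combines their sibling and parent/child merging, cutting is a form of their decomposition, and merging resembles their refinement of existential restrictions. What we add is to separate the propositional part, to keep both halves of a cut, to simplify the hypothesis as a whole, and to analyse it through Lemma 7. Keeping both halves is what removes the subsumption tests.
- In Section 5, hiding a path behind a binary tree, the pairs $A_i,B_i$, and short counterexamples obtained from an exponentially large TBox are theirs. The adversary method goes back to Angluin (1988). Their targets use $n$ words and one marker, and are analysed through a characterisation of acyclic entailment due to Konev et al. (2012). We use one word and $n$ markers, and replace that analysis by one explicit model and one intersection argument.

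**Horn formulas.** Refining the first suitable entry of a list is the idea of Angluin, Frazier and Pitt (1992), adapted to entailments by Frazier and Pitt (1993). Arias, Balcázar and Tîrnăucă (2015) give a short inductive analysis in the propositional case. Products followed by minimisation are also used for schema mappings by ten Cate, Dalmau and Kolaitis (2012). Lemma 7 is similar in spirit to the minimality of the implication basis of Guigues and Duquenne (1986), which Arias and Balcázar (2011) connect to Horn learning.

**Other settings.** Funk, Jung and Lutz (2022) learn queries under a known DL-Lite ontology. Funk, Hosemann and Lutz (2026) study when an ontology is determined by finitely many labelled interpretations. Neither concerns learning an unknown TBox from inclusions.

## 7. Conclusion

We have derived the classification of Konev et al. from elementary facts about trees and homomorphisms, and obtained polynomial time for both DL-Lite dialects. Our arguments do not settle their question about $\mathcal{EL}_{\sf lhs}$ with inverse roles. There a node can depend on its ancestors, so the construction of a critical tree in Section 3 no longer works.
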